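# Littlestone Dimension Determines the Price of Subset Fairness in Truthful Ad Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad auction is fair on a set of ads if similar users see an ad from that set with similar probabilities. When advertisers bid fairly, protecting each single ad has a cost that is independent of the number of ads, while protecting every set does not. We determine the cost of protecting an arbitrary family of sets, for mechanisms that remain truthful when an advertiser owns several ads. Let $D$ be the Littlestone dimension of the ads with respect to the family. To keep a $1-\varepsilon$ fraction of the unfair optimum, for $\varepsilon<1/10$, a bid ratio condition of strength $\Omega(D/\varepsilon)$ is necessary and one of strength $O(D\log(2D)/\varepsilon)$ is sufficient. Both bounds hold for every family, and neither involves the number of ads or of protected sets. The characterization extends to pages with multiple slots and arbitrary valuations.

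## 1 Introduction

An auction can treat similar users very differently even when no advertiser does, because a small change in the bids can change the winner. Chawla, Ilvento and Jagadeesan [1] proposed a division of responsibility. Advertisers place multiplicatively close bids on similar users, and the platform turns close bids into close allocations.

They also observed that closeness on each single ad is not enough. If Alice sees each well-paid job slightly less often than Bob, she may see far fewer well-paid jobs in total. They therefore protected every set of ads. This has a cost: with $k$ ads, high utility requires a condition on bids whose strength grows like $\log k$ [1, 6]. Protecting only single ads requires no such growth [2].

Most requirements lie between these extremes. A regulator may name the jobs in each city, the jobs in each industry, or the jobs paying at least each given salary. Such sets are large and numerous, and they overlap. Which families can be protected at a cost that does not grow with the market? What is that cost?

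### Our Contributions

#### Model and Definitions

We use the model of [1] with an arbitrary family $\mathcal F$ of protected sets, as in [2]. A parameter $l$ measures the strength of the bid ratio condition, and larger $l$ leaves advertisers less freedom. Since advertisers may submit many ads, we ask for truthfulness regardless of who owns which ads.

#### Fair mechanisms achieving high utility

The answer is given by the Littlestone dimension $D$ from online learning. This is the largest depth of an adaptive questionnaire, with questions "is the ad in $S$?" for $S\in\mathcal F$, in which every sequence of answers describes some ad. Let $r^*(\mathcal F,l)$ be the supremum of the fractions of the unfair optimum that truthful fair mechanisms can guarantee.

**Theorem 1.** *There is an absolute constant $C$ such that for every $k$, every family $\mathcal F\subseteq 2^{[k]}$ with $D\ge1$, and every $l>0$,*
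$$\frac{1}{1+CD\log(2D)/l}\;\le\; r^*(\mathcal F,l)\;\le\;1-\min\Big\{\frac{D}{40\,l},\frac1{10}\Big\}.$$

In particular, for $\varepsilon<1/10$, a single bid ratio condition gives a $1-\varepsilon$ fraction across a class of markets if and only if $D$ is bounded on that class. The following values come directly from the definition of $D$.

| Protected family | $D$ |
|---|---|
| Each ad lies in at most $a$ sets (for example, $a$ categorical attributes) | $\le a$ |
| Any two sets share at most one ad | $\le 2$ |
| Each set contains at most $w$ distinct membership profiles | $\le 1+\log_2 w$ |
| All salary thresholds, for distinct salaries | $\lfloor\log_2k\rfloor$ |
| All sets | $\lfloor\log_2k\rfloor$ |

Thus every city and every industry can be protected simultaneously at constant cost. In contrast, the $k$ salary thresholds cost as much as all $2^k$ sets, up to a constant factor (Section 4.3).

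### Outline for the rest of the paper

Section 2 covers related work and Section 3 gives the model. Section 4 presents the two halves of Theorem 1. Section 5 treats multiple slots and categories, and Section 6 lists open questions. Proofs are in the Appendix.

## 2 Related Work

Individual fairness is due to Dwork et al. [4], and Dwork and Ilvento [5] studied it under composition. In [1], proportional allocation is shown to protect all sets while keeping about a $k^{-1/l}$ fraction of the optimum. Epasto et al. [6] proved that a $\log k$ dependence is necessary for every soft-max rule that is Lipschitz in total variation.

The closest work is by Chawla and Jagadeesan [2]. They removed the dependence on $k$ for single ads and introduced fairness on a family of subsets. Their guarantees for families degrade with width parameters, which count the membership profiles inside a protected set or inside a block containing it. These widths are already unbounded for cities and industries, where $D\le2$. Chawla, Rezvan and Sauerberg [3] extended the mechanisms of [1, 2] to position auctions with separable click-through rates.

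Our tools come from learning theory. Littlestone dimension [7] characterizes online learning [8] and private learning [10]. The types used below are the $(D+1)$-realizable functions of [16], and our clusters are the good sets of Malliaris and Shelah [15]. The rank we use descends from irreducibility [11, 12]. Moran and Yan [13] used a rank of this kind to learn privately with a sample size whose dependence on $D$ is $O(D\log D)$. Short witness sets, counting bounds by rank, and weights growing geometrically with rank appear in [14]. We claim no novelty for these ingredients (Lemma 8), although we prove what we need.

An auction needs more than a private learner provides. Bids are arbitrary numbers, the output must be an actual ad, no additive slack in fairness is allowed, and the allocation must be the gradient of a convex function. Strongly convex regularizers [9] give the last property. However, bids can move in any direction, so the usual argument bounds the change in allocation only by the square root of the change in bids. Our main technical contribution is a multi-scale refinement that gives a linear bound. Truthfulness follows the maximal-in-distributional-range approach [17], which Huang and Kannan [18] applied to the exponential mechanism.

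## 3 Advertising and Fairness Models

There are $k$ ads and one slot. Each user receives a bid vector $b\in\mathbb R_{\ge0}^k$. A mechanism is a map $p$ from bid vectors to probabilities $p_i(b)\ge0$ with $\sum_ip_i(b)\le1$. It sees only the current bids, so in the language of [1] it is metric-oblivious and history-oblivious. Write $p_S=\sum_{i\in S}p_i$. The **fair value** of $p$ is
$$\inf_{b\ne0}\ \langle p(b),b\rangle/\max_ib_i .$$

An advertiser who owns $A\subseteq[k]$ and has values $v_i\ge 0$ gets utility $\sum_{i\in A}p_iv_i$ minus its payment. The mechanism is **truthful for $A$** if some payment rule makes bidding the true values a dominant strategy for this advertiser. It is **truthful** if it is truthful for every $A$.

### 3.1 Fairness of allocation

The bid ratio condition of [1] requires each ad's bids on two users at distance $d\in[0,1]$ to be within a factor
$$f_l(d)=\Big(\frac{1+d}{1-d}\Big)^{1/l}.$$
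Fairness on $S$ asks that the values of $p_S$ for these users then differ by at most $d$. Let $\theta(b,b')$ be the least $\theta\ge 0$ with $e^{-\theta}b\le b'\le e^\theta b$, or $\infty$ if there is none. Inverting $f_l$ gives the following form of the requirement.

**Definition (Subset fairness).** A mechanism is **$(\mathcal F,l)$-fair** if for all $b,b'$ and all $S\in\mathcal F$,
$$|p_S(b)-p_S(b')|\le\tanh\big(l\,\theta(b,b')/2\big).$$

Singletons give multiple-task fairness, and $\mathcal F=2^{[k]}$ gives total variation fairness. Our mechanisms achieve the stronger bound $1-e^{-l\theta/2}$, which is the form used in [2]. It is stronger because $1-e^{-x}\le\tanh x$ for $x\ge0$.

### 3.2 Littlestone dimension

The **profile** of ad $i$ is the vector in $\{0,1\}^{\mathcal F}$ whose coordinate $S$ is $1$ when $i\in S$. Let $X$ be the set of profiles.

An $\mathcal F$-tree is a complete binary tree whose internal nodes are labeled by sets in $\mathcal F$ and have outgoing edges $0$ and $1$. A vector $x$ follows the root-to-leaf path that takes edge $x(S)$ at each node labeled $S$. A set $Y\subseteq\{0,1\}^{\mathcal F}$ **shatters** the tree if every path is followed by a member of $Y$.

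**Definition (Littlestone dimension [7]).** $\operatorname{Ldim}(Y)$ is the largest depth of a tree that $Y$ shatters, and $\operatorname{Ldim}(\emptyset)=-1$. We put $D=\operatorname{Ldim}(X)$ and assume $D\ge1$. For $A\subseteq[k]$, we let $D_A$ be the dimension of the profiles of the ads in $A$.

If a nonempty $Y$ is split according to one coordinate, one of the two parts has smaller dimension. By induction this gives the following standard bound [8].

**Fact.** In a tree of depth $n$, the members of $Y$ follow at most $\sum_{i\le\operatorname{Ldim}(Y)}\binom ni$ paths.

Throughout, $\|\cdot\|$ is the maximum norm and $\Delta(Y)$ is the set of distributions on $Y$.

## 4 Fairness on a family of sets

Section 4.1 gives the impossibility half of Theorem 1, and Section 4.2 gives the mechanism. Section 4.3 discusses the role of truthfulness.

### 4.1 Upper bounds on fair value

**Theorem 2.** *An $(\mathcal F,l)$-fair mechanism that is truthful for $A$ has fair value at most $1-\min\{D_A/(40l),\,1/10\}$. Moreover, however the ads are divided among fewer than $e^{D/8}$ advertisers, some advertiser has $D_A>D/4$.*

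Taking $A=[k]$ gives the upper bound in Theorem 1. The second statement shows that the bound does not rely on one advertiser owning everything.

The proof moves the bids along a random path of a shattered tree. Fairness keeps the advertiser's truthful utility from growing quickly, while the highest bid grows at a constant rate.

### 4.2 Mechanisms for general families

We first build a soft-max rule for additive scores $y\in\mathbb R^k$. It selects an idealized profile, which may belong to no ad. It then refines that profile in stages until it reaches an ad.

#### Types and ranks

For $h\in\{0,1\}^{\mathcal F}$ and $T\subseteq\mathcal F$, let $X[h,T]$ be the set of profiles that agree with $h$ on $T$. Call $h$ a **type** if $X[h,T]\neq\emptyset$ whenever $|T|\le D+1$. Let $H\supseteq X$ be the set of types.

The **rank** $\operatorname{rk}(h)$ of a type is the least $\nu\in\{0,\dots,D\}$ for which some $T$ satisfies
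$$|T|\le D-\nu\quad\text{and}\quad\operatorname{Ldim}(X[h,T])\le\nu .$$
The choice $\nu=D$, $T=\emptyset$ always qualifies. Fix such a set $T_h$ for $\nu=\operatorname{rk}(h)$, and let $N(h)$ be the set of types that agree with $h$ on $T_h$.

For example, let $\mathcal F$ consist of the singletons, with $k\ge3$. The profiles have rank $0$. The zero vector is a type of rank $1$, and it stands for a lottery in which no single ad is likely.

#### A stable soft-max rule

For $j\ge0$ define
$$\rho_j=2^{1-j},\quad \Lambda_j=(D+1)^416^j,\quad \eta_j=\frac{\rho_j}{16\Lambda_j},\quad \beta_j=\eta_{j+1}^{D+1},\quad \tau_j=\frac{\rho_{j+1}}{2\ln(1+1/\beta_j)} .$$
Put $M=2/\eta_0=16(D+1)^4$ and
$$B=\ln(3M^D)+4D+1=O(D\log 2D).$$

Fix $J\ge1$ with $\eta_J^{-D}\ge k$. Let $H_j=H$ for $j<J$ and $H_J=[k]$, where an ad is read as its profile when a vector is needed. For $q\in\Delta(H_{j+1})$, let $\bar q\in[0,1]^{\mathcal F}$ be its mean, and define the truncated entropy
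$$I_j(q)=\tau_j\sum_a\int_0^{q_a}\ln\frac{1+\beta_j}{s+\beta_j}\,ds .$$
This function is strictly concave. Its values and its partial derivatives lie in $[0,\rho_{j+1}/2]$. Finally, let $\psi(t)=2t-t^2/2$ and
$$P=\Big\{t\in\mathbb R_{\ge0}^H:\ \sum_{h\in N(g)}M^{\operatorname{rk}(h)}t_h\le M^{\operatorname{rk}(g)}\text{ for all }g\in H\Big\}\subseteq[0,1]^H .$$

**Mechanism 1 (Refinement).** Given $y\in\mathbb R^k$:

1. Set $w_J=y$. For $j=J-1,\dots,0$, define for $v\in\mathbb R^{\mathcal F}$ and $h\in H$
$$E_j(v)=\max_{q\in\Delta(H_{j+1})}\Big\{\langle q,w_{j+1}\rangle+I_j(q)-\Lambda_j\|\bar q-v\|\Big\},\qquad w_j(h)=\rho_j\operatorname{rk}(h)+E_j(h).$$
Let $Q_j(h,\cdot)$ be the maximizer for $v=h$.
2. Set $V_h=M^{\operatorname{rk}(h)}e^{w_0(h)}$. Let $t$ maximize $\sum_hV_h\psi(t_h)$ over $P$, and let $Z$ be the maximum. Put $\mu(h)=V_h\psi(t_h)/Z$.
3. Draw $h_0\sim\mu$, and then $h_{j+1}\sim Q_j(h_j,\cdot)$ for $j=0,\dots,J-1$. Output the ad $h_J$.

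Let $\pi(y)$ be the distribution of the output, and let $\Phi(y)=\ln Z$.

**Theorem 3.** *There is an absolute constant $C_0$ such that for all $y,y'\in\mathbb R^k$:*

*(a) $\pi$ is continuous and $\Phi(y')\ge\Phi(y)+\langle\pi(y),y'-y\rangle$. Hence $\Phi$ is convex with gradient $\pi$.*

*(b) $\max_i y_i\le\Phi(y)\le\langle\pi(y),y\rangle+B$.*

*(c) $|\pi_S(y)-\pi_S(y')|\le C_0\|y-y'\|$ for every $S\in\mathcal F$.*

The reward for rank keeps each lottery sparse, because a large support contains many types that can profitably be merged into one type of higher rank. On a sparse support, the entropy term limits the sensitivity of stage $j$ to $O(1/\tau_j)$. This grows with $j$. However, the penalty ensures that a given coordinate changes from stage $j$ onward with probability at most $B/\Lambda_j$. Stage $j$ therefore contributes only $O(\tau_j^{-1}\sqrt{B/\Lambda_j})$ to (c), and these terms have a bounded sum.

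#### A truthful mechanism with high fair value

Fairness concerns ratios of bids, while truthfulness requires convexity in the bids themselves. We obtain both by averaging over scales. Let $C_1=2+2eC_0$.

**Mechanism 2.** For $K\ge B$ let
$$p^K(b)=\frac K{K+B}\int_{\{\alpha>0:\ K+B\,\le\,\Phi(\alpha b)\,\le\, e(K+B)\}}\pi(\alpha b)\,\frac{d\alpha}\alpha ,$$
and for $0<K<B$ let $p^K=(K/B)\,p^B$. The allocation is $p=\mathbb E\,p^{K}$, where $K=l/(2C_1\xi)$ and $\xi$ has density $\xi e^{-\xi}$ on $(0,\infty)$.

Write $W(b)=\langle p(b),b\rangle$. The owner of $A$ pays $W(b^{-A})-\langle p(b),b^{-A}\rangle$, where $b^{-A}$ is $b$ with the bids in $A$ set to zero.

**Theorem 4.** *Mechanism 2 is a valid allocation rule, is $(\mathcal F,l)$-fair, and has fair value at least $1/(1+8C_1B/l)$. It satisfies*
$$\langle p(b),b'\rangle\le W(b')\quad\text{for all }b,b'. \tag{1}$$
*It is truthful, with nonnegative payments and nonnegative utilities for truthful bidders.*

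Theorems 2 and 4 together prove Theorem 1.

### 4.3 Discussion

The proof of Theorem 4 uses only Theorem 3 and $B\ge1$. The function $\Phi(y)=\ln\sum_ie^{y_i}$ has the three properties in Theorem 3 for all sets, with $B=1+\ln k$. So for both salary thresholds and total variation fairness, the strength needed for fair value $1-\varepsilon$ is $l=\Theta(\log k/\varepsilon)$.

Mechanism 2 also applies when each advertiser owns one ad, as in [2]. Theorem 2 does not, and the next result shows what remains of it. Call $m$ sets *independent* if all $2^m$ membership combinations occur among the ads.

**Proposition 5.** *(a) If $\mathcal F$ contains $m$ independent sets, every $(\mathcal F,l)$-fair mechanism, truthful or not, has fair value at most $1-\min\{m/(8l),1/8\}$.*

*(b) For $\mathcal F=\{[s]:1\le s\le k\}$, some $(\mathcal F,l)$-fair mechanism is truthful for every single ad and has fair value at least $l/(l+4)$.*

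By (a), Mechanism 2 is nearly optimal among all fair mechanisms whenever $\mathcal F$ has $\Omega(D)$ independent sets. By (b), the cost of salary thresholds comes from the combination of fairness with the incentives of advertisers who own many ads.

## 5 Multiple slots and multiple categories

Nothing in Section 4 requires an outcome to be a single ad. Let $O$ be any finite set of outcomes, such as pages of ads, and let $\mathcal E\subseteq2^O$ be a family of protected events. Each advertiser reports an arbitrary valuation $O\to\mathbb R_{\ge0}$. The bid ratio condition applies to each advertiser's value for each outcome. Fair value is measured against the largest total value of an outcome.

**Theorem 6.** *The best fair value of a truthful $(\mathcal E,l)$-fair mechanism satisfies both bounds of Theorem 1, where $D\ge1$ is now the Littlestone dimension of the outcomes with respect to $\mathcal E$.*

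**Proposition 7.** *Let $O\subseteq[k]^n$ be any set of feasible pages with $n$ slots, and let the ads have dimension $D$ with respect to $\mathcal F$. Let $\mathcal E$ consist of all events determined by at most $m$ statements of the form "the ad in slot $j$ is in $S$", with $S\in\mathcal F$. Then the pages have dimension $O(nD\log 2m)$ with respect to $\mathcal E$.*

This addresses the question about multiple slots raised in [1], and it allows arbitrary position effects and externalities between ads. Taking $m=n$ protects events such as "the page shows at least two ads from $S$". Taking $n=1$ protects all unions and intersections of $m$ sets.

For multiple categories, the compositions in [1, Section 6] need an inner mechanism that always fills the slot, and Mechanism 2 may leave it empty. For positive bids one can instead use $\mathbb E\,\pi(K\ln b)$ with $K=l/(2C_0\xi)$. This rule always fills the slot, is $(\mathcal F,l)$-fair, is truthful for every single ad, and has fair value at least $e^{-4C_0B/l}$ (Appendix B).

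## 6 Future work

- *The logarithmic gap.* We do not know whether the factor $\log(2D)$ in Theorem 1 is necessary.
- *One ad per advertiser.* Here the cost lies between the bounds of Proposition 5(a) and Theorem 4. We have no characterization.
- *Weak bid ratio conditions.* When $l$ is much smaller than $D$, Theorem 1 shows that a constant fraction of utility is lost. It does not determine how much is kept.
- *Computation.* Mechanism 1 solves concave programs over all types, and we make no claim of efficiency.

## A Proofs for Section 4

### A.1 Proofs for Section 4.1

**Proof of Theorem 2.** Let $r$ be the fair value. We may assume $r\ge3/4$ and $D_A\ge1$. Fix all bids outside $A$ at zero, and let $u(v)$ be the owner's truthful utility at values $v$. Truthfulness gives
$$u(v')\ge u(v)+\langle p(v),v'-v\rangle. \tag{2}$$
So $s\mapsto u(sv)$ is convex and Lipschitz on $[0,1]$. For $s>0$ it has the subgradient $\langle p(sv),v\rangle\in[r\max v,\max v]$. Hence
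$$r\max v\le u(v)-u(0)\le\max v. \tag{3}$$
The fair value also forces $\sum_{i\notin A}p_i(v)\le1-r\le 1/4$ for $v\neq0$.

Take a tree of depth $D_A$ shattered by the ads in $A$, and let $\gamma=\min\{1/(8l),1/(2D_A)\}$. Start at the root with $v=\mathbf 1_A$. At a node labeled $S$, toss a fair coin. On heads, take edge $1$ and move to $v^+=v+\gamma\mathbf 1_{S\cap A}$. On tails, take edge $0$ and move to $v^-=v-\gamma\mathbf 1_{S\cap A}$.

All bids in $A$ stay at least $1/2$, so $\theta(v^+,v^-)\le4\gamma$. Fairness gives $p_S(v^+)-p_S(v^-)\le2l\gamma\le1/4$. Allowing for the mass outside $A$, we get $p_{S\cap A}(v^+)-p_{S\cap A}(v^-)\le1/2$.

By (2), $u(v^\pm)\le u(v)\pm\gamma p_{S\cap A}(v^\pm)$. Each step therefore increases $\mathbb Eu$ by at most $\gamma/4$. At the leaf, an ad of $A$ that follows the chosen path has bid $1+\gamma\cdot(\text{number of heads})$. Applying (3) at both ends,
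$$r(1+D_A\gamma/2)\le1+D_A\gamma/4 .$$
Since $D_A\gamma\le1/2$, this gives $1-r\ge D_A\gamma/5$, as claimed.

For the second statement, take a tree of depth $D$ shattered by $X$. The ads of some advertiser follow more than $2^De^{-D/8}$ of its paths. By Hoeffding's inequality, $2^De^{-D/8}\ge\sum_{i\le D/4}\binom Di$. The Fact gives $D_A>D/4$. ∎

### A.2 Proofs for Section 4.2

A set $G\subseteq H$ with $|G|\ge2$ is an **$\eta$-cluster with center** $c\in\{0,1\}^{\mathcal F}$ if, in every coordinate, at most $\eta|G|$ of its members differ from $c$. A set is **$\eta$-scattered** if none of its subsets is an $\eta$-cluster.

**Lemma 8.** *Every type in $N(g)\setminus\{g\}$ has smaller rank than $g$. If $G\subseteq H$ is $\eta$-scattered with $\eta\le1/2$, then $|G|\le2\eta^{-D}$. If $G$ is $\eta_0$-scattered, then*
$$\sum_{h\in G}M^{\operatorname{rk}(h)}\le2M^D,\qquad\sum_{h\in G\cap N(g)}M^{\operatorname{rk}(h)}\le2M^{\operatorname{rk}(g)}\quad\text{for all }g\in H. \tag{4}$$

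*Proof.* Fix $g\in H$, and let $(T,\nu)$ be either $(T_g,\operatorname{rk}(g))$ or $(\emptyset,D)$. By the definition of rank, every type that agrees with $g$ on $T$ has rank at most $\nu$. For $0\le i\le\nu$, let $N_i$ be the set of these types that have rank $\nu-i$.

We claim that $\operatorname{Ldim}(N_i)\le i$. Suppose instead that $N_i$ shatters a tree of depth $i+1$. Consider a path and a type $h\in N_i$ that follows it. Let $T'$ consist of $T$ and the labels on the path, so that $|T'|\le D-(\nu-i-1)$. Then
$$\operatorname{Ldim}(X[h,T'])\ge\nu-i.$$
This holds by the minimality of $\operatorname{rk}(h)$ if $\nu-i\ge1$, and by the definition of a type if $\nu-i=0$. Attach the corresponding shattered tree of depth $\nu-i$ at each leaf. The result shows $\operatorname{Ldim}(X[g,T])\ge\nu+1$, a contradiction.

In particular $|N_0|\le1$, which proves the first statement.

Next, an $\eta$-scattered set $G'$ of dimension at most $i$ has at most $\eta^{-i}$ members. This is clear if $i=0$ or $|G'|\le1$. Otherwise $G'$ is not a cluster around its coordinatewise majority, so some coordinate splits it into two parts, each larger than $\eta|G'|$. One part has dimension at most $i-1$, and induction applies.

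Thus $|G\cap N_i|\le\eta^{-i}$. Summing over $i$, and using $\eta_0M=2$ for (4), gives the remaining statements. ∎

**Lemma 9.** *Let $0\le j<J$, and let $G\subseteq H$ be an $\eta_j$-cluster with center $c$. Then $c\in H$. Every $G_0\subseteq G$ with $|G_0|\ge\frac34|G|$ has a nonempty subset, not containing $c$, whose uniform distribution $\sigma$ satisfies*
$$\|\bar\sigma-c\|\le2\eta_j,\qquad w_j(c)\ge\langle\sigma,w_j\rangle+\tfrac78\rho_j .$$

*Proof.* Note that $(D+1)\eta_j\le1/8$. On any $D+1$ coordinates, some member of $G$ therefore agrees with $c$. So $c$ is a type.

Some member of $G$ differs from $c$, so $1\le\eta_j|G|$. At most $D\eta_j|G|$ members lie outside $N(c)$. Hence $G'=(G_0\cap N(c))\setminus\{c\}$ contains at least half of $G$, and its uniform distribution satisfies $\|\bar\sigma-c\|\le2\eta_j$.

The function $E_j$ is $\Lambda_j$-Lipschitz. It is also concave, being a partial maximum of a jointly concave function. So
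$$E_j(c)\ge E_j(\bar\sigma)-2\eta_j\Lambda_j\ge\sum_a\sigma_aE_j(a)-\rho_j/8 .$$
By Lemma 8, every member of $G'$ has rank at most $\operatorname{rk}(c)-1$. Adding the rank terms finishes the proof. ∎

We now show that every lottery in Mechanism 1 is sparse.

**Lemma 10.** *(a) Each $Q_j(h,\cdot)$ has support of size at most $2\eta_{j+1}^{-D}$.*

*(b) The support of $t$ is $\eta_0$-scattered, and $\sum_{h:\,t_h>0}V_h\le2Z$.*

*Proof.* (a) For $j=J-1$ this follows from the choice of $J$. For $j<J-1$, suppose the support contains an $\eta_{j+1}$-cluster $G$ with center $c$. Take $\sigma$ from Lemma 9 with $G_0=G$, and move a small amount of mass from $\sigma$ to $c$. Per unit of mass moved:

- the linear term gains at least $\frac78\rho_{j+1}$;
- the term $I_j$ loses at most $\frac12\rho_{j+1}$;
- the penalty grows by at most $2\eta_{j+1}\Lambda_j\le\frac18\rho_{j+1}$.

This contradicts optimality. So the support is $\eta_{j+1}$-scattered, and Lemma 8 applies.

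(b) The point $t$ maximizes the linear function $s\mapsto\sum_hV_h\psi'(t_h)s_h$ over $P$. By linear programming duality, there are numbers $u_g\ge0$ such that
$$z(h):=\sum_{g:\,h\in N(g)}u_g\ \ge\ e^{w_0(h)}\psi'(t_h)\quad\text{for all }h\in H,$$
with equality when $t_h>0$. Note that $1\le\psi'\le2$ on $[0,1]$.

Suppose the support contains an $\eta_0$-cluster $G$ with center $c$. By Lemma 9, $c\in H$. If $c\in N(g)$, then at most a fraction $D\eta_0\le1/8$ of $G$ lies outside $N(g)$. So the average over $a\in G$ of
$$\sum_{g:\ c\in N(g),\ a\notin N(g)}u_g$$
is at most $z(c)/8$. By Markov's inequality, $G_0=\{a\in G:z(a)\ge z(c)/2\}$ contains at least $3/4$ of $G$. For $a\in G_0$,
$$e^{w_0(a)}\ge z(a)/2\ge z(c)/4\ge e^{w_0(c)}/4 .$$
Lemma 9 now gives $w_0(c)\ge w_0(c)-\ln4+7/4$, which is false.

So the support is $\eta_0$-scattered. By (4), the vector equal to $1/2$ on the support and $0$ elsewhere lies in $P$. Since $\psi(1/2)\ge1/2$, the last claim follows. ∎

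**Proof of Theorem 3(a).** Each maximizer in Mechanism 1 is unique by strict concavity, and each feasible set is compact and independent of $y$. So $w_j$, $Q_j$, $t$, $\mu$ and $\pi$ are continuous in $y$.

Use primes for the objects computed from $y'$. Substituting the maximizers for $y$ into the problems for $y'$ gives
$$w_j'(h)-w_j(h)\ge\langle Q_j(h,\cdot),w'_{j+1}-w_{j+1}\rangle,$$
$$\ln Z'-\ln Z\ge\ln\sum_h\mu(h)e^{w_0'(h)-w_0(h)}\ge\langle\mu,w_0'-w_0\rangle .$$
Chaining these inequalities proves (a). ∎

**Proof of Theorem 3(b).** Choosing point masses in step 1 shows that $w_0(x)\ge y_i$ when $x$ is the profile of ad $i$. By Lemma 8, every coordinate unit vector lies in $P$. Since $\psi(1)\ge1$, we get $\Phi(y)\ge\max y$.

For each $h$ in the support of $\mu$,
$$\ln Z=w_0(h)+\ln\big(M^{\operatorname{rk}(h)}\psi(t_h)/\mu(h)\big).$$
Average over $\mu$, and apply Jensen's inequality, the bound $\psi\le3/2$, Lemma 10(b) and (4). This gives $\Phi(y)\le\mathbb Ew_0(h_0)+\ln(3M^D)$.

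Let $e_j=\mathbb E\,\|\overline{Q_j(h_j,\cdot)}-h_j\|$. Step 1 gives
$$\mathbb Ew_j(h_j)\le\mathbb Ew_{j+1}(h_{j+1})+\rho_jD+\rho_{j+1}/2-\Lambda_je_j .$$
Sum over $j$, using $\sum_j\rho_j\le4$ and $\sum_j\rho_{j+1}/2\le1$. We obtain
$$\Phi(y)\le\langle\pi(y),y\rangle+B-\sum_j\Lambda_je_j, \tag{5}$$
which proves (b). ∎

**Proof of Theorem 3(c).** Fix $S\in\mathcal F$ and $y$. Since $\Phi(y)\ge\max y\ge\langle\pi(y),y\rangle$, inequality (5) gives $\sum_j\Lambda_je_j\le B$. Because $h_j(S)\in\{0,1\}$, we have $\Pr[h_{j+1}(S)\ne h_j(S)]\le e_j$. Therefore
$$\Pr[h_J(S)\ne h_j(S)]\le\sum_{i\ge j}e_i\le B/\Lambda_j. \tag{6}$$

Let $y'\to y$ and put $\delta=\|y-y'\|$. By backward induction, $\|w_j-w_j'\|\le\delta$ for every $j$. Treating each $Q_j$ as a matrix, we have
$$\pi(y)-\pi(y')=(\mu-\mu')Q_0\cdots Q_{J-1}+\sum_{j=0}^{J-1}\mu_j'\,(Q_j-Q_j')\,Q_{j+1}\cdots Q_{J-1}, \tag{7}$$
where $\mu'_j=\mu'Q_0'\cdots Q'_{j-1}$. We bound the contribution of each term to $\pi_S(y)-\pi_S(y')$.

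*The initial draw.* Optimality of $t$ and $t'$ gives
$$\sum_hV_h\psi'(t_h)(t_h-t_h')\ge0,\qquad\sum_hV_h'\psi'(t_h')(t'_h-t_h)\ge0 .$$
Add these, and use $\psi'(s)=2-s$ and $|V_h-V'_h|\le(e^\delta-1)V_h$. We get
$$\sum_hV_h(t_h-t_h')^2\le2(e^\delta-1)\sum_hV_h|t_h-t'_h| .$$
By Lemma 10(b), the sum of $V_h$ over the union of the two supports is at most $(4+o(1))Z$. Cauchy–Schwarz then gives $\sum_hV_h|t_h-t_h'|\le(8+o(1))\delta Z$. Since $\psi$ is $2$-Lipschitz on $[0,1]$,
$$\sum_h|V_h\psi(t_h)-V_h'\psi(t_h')|\le(17+o(1))\delta Z .$$
Normalizing gives $\|\mu-\mu'\|_1\le(34+o(1))\delta$. So the first term of (7) contributes at most $(17+o(1))\delta$.

*One transition.* Fix $j$ and $h$, and let $q=Q_j(h,\cdot)$ and $q'=Q_j'(h,\cdot)$. In this step, sums run over the union of their supports. Put $m_a=(q_a+q'_a)/2+\beta_j$. By Lemma 10(a),
$$\sum_a\beta_j\le4\eta_{j+1}\le1/\Lambda_j,\qquad\text{and so}\qquad\sum_am_a\le2. \tag{8}$$
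Optimality of $q$ and convexity of the penalty give
$$\langle w_{j+1}+\nabla I_j(q),q'-q\rangle\le\Lambda_j\big(\|\bar q'-h\|-\|\bar q-h\|\big).$$
Add the corresponding inequality for $q'$. The penalties cancel, leaving
$$\tau_j\sum_a(q_a-q'_a)\ln\frac{q_a+\beta_j}{q'_a+\beta_j}\le\delta\|q-q'\|_1 .$$
Let $\chi^2=\sum_a(q_a-q_a')^2/m_a$. The logarithmic mean is at most the arithmetic mean, so the left side is at least $\tau_j\chi^2$. By Cauchy–Schwarz and (8), the right side is at most $\sqrt2\,\delta\chi$. Thus $\chi\le\sqrt2\,\delta/\tau_j$. For any numbers $\kappa_a\in[0,1]$, Cauchy–Schwarz and (8) now give
$$\sum_a|q_a-q_a'|\,\kappa_a\le\frac{\sqrt2\,\delta}{\tau_j}\Big(\sum_a\frac{q_a+q'_a}2\kappa_a+\frac1{\Lambda_j}\Big)^{1/2}. \tag{9}$$

*Stage $j$.* Let $\varphi(a)$ be the probability that the chain for $y$, started from $h_{j+1}=a$, ends in $S$. Term $j$ of (7) contributes
$$\sum_h\mu'_j(h)\sum_a(Q_j-Q'_j)(h,a)\,\big(\varphi(a)-h(S)\big).$$
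Here we have subtracted $h(S)$, which is allowed because each row of $Q_j-Q_j'$ sums to zero. Apply (9) with $\kappa_a=|\varphi(a)-h(S)|$, and then Jensen's inequality over $h$. The contribution is at most, in absolute value,
$$\frac{\sqrt2\,\delta}{\tau_j}\Big(\sum_{h,a}\mu_j'(h)\frac{(Q_j+Q_j')(h,a)}2|\varphi(a)-h(S)|+\frac1{\Lambda_j}\Big)^{1/2}.$$
By continuity, the double sum tends to $\Pr[h_J(S)\neq h_j(S)]$ as $y'\to y$. By (6), this limit is at most $B/\Lambda_j$.

*Summing.* Since $B\ge1$ and $J$ is finite, we have shown
$$\limsup_{y'\to y}\frac{|\pi_S(y)-\pi_S(y')|}{\|y-y'\|}\le17+\sum_{j\ge0}\frac2{\tau_j}\sqrt{\frac B{\Lambda_j}} .$$
The parameters satisfy
$$\frac1{\tau_j}=O\big(2^j(j+1)D\log2D\big),\qquad\sqrt{\frac B{\Lambda_j}}=O\big(4^{-j}D^{-3/2}\sqrt{\log2D}\big).$$
The series is therefore $O(D^{-1/2}\log^{3/2}2D)=O(1)$. So the limit superior is at most an absolute constant $C_0$ at every $y$. A function with this property is $C_0$-Lipschitz along every segment, which proves (c). ∎

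**Proof of Theorem 4.** First fix $K\ge B$. Since $\Phi(0)\le B$, we have $p^K(0)=0$. Now let $b\ne0$. The function $\alpha\mapsto\Phi(\alpha b)$ is convex, is at most $B$ at $0$, and tends to infinity. So for each $\lambda>B$ there is a unique $\alpha_\lambda(b)>0$ with $\Phi(\alpha_\lambda(b)\,b)=\lambda$, and it increases with $\lambda$. By Theorem 3(b),
$$\lambda-B\le\alpha_\lambda(b)\max b\le\lambda. \tag{10}$$

*Feasibility.* The integral defining $p^K(b)$ runs over $[\alpha_{K+B},\alpha_{e(K+B)}]$. By (10), this interval has $d\alpha/\alpha$-measure at most $\ln(e(K+B)/K)\le(K+B)/K$. So $\sum_ip^K_i(b)\le1$.

*Inequality (1).* Let $b'\ne0$, $\alpha=\alpha_\lambda(b)$ and $\alpha'=\alpha_\lambda(b')$. Since $\Phi(\alpha b)=\Phi(\alpha'b')$, Theorem 3(a) gives
$$\frac{\langle\pi(\alpha b),b'\rangle}\alpha\le\frac{\langle\pi(\alpha b),b\rangle}{\alpha'} .$$
Integrate over $\alpha$, substituting $\lambda=\Phi(\alpha b)$ and $d\lambda=\langle\pi(\alpha b),b\rangle\,d\alpha$. This gives
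$$\langle p^K(b),b'\rangle\le\frac K{K+B}\int_{K+B}^{e(K+B)}\frac{d\lambda}{\alpha_\lambda(b')}, \tag{11}$$
with equality when $b=b'$. Hence $p^K$ satisfies (1). The cases $b=0$ and $b'=0$ are trivial.

*Fair value.* By (10) and the equality case of (11), $\langle p^K(b),b\rangle\ge\frac K{K+B}\max b$.

*Stability.* Let $\theta=\theta(b,b')<\infty$. The function $\Phi$ is monotone because $\pi\ge0$, so $|\ln\alpha_\lambda(b)-\ln\alpha_\lambda(b')|\le\theta$. The two intervals of integration therefore differ by a set of $d\alpha/\alpha$-measure at most $2\theta$. On their intersection, all entries of $\alpha b$ and $\alpha b'$ are at most $e(K+B)\le2eK$, so $\|\alpha b-\alpha b'\|\le2eK\theta$. By Theorem 3(c),
$$|p_S^K(b)-p_S^K(b')|\le2\theta+2eC_0K\theta\le C_1K\theta .$$

*Averaging over $K$.* For $K<B$, the rule $p^K$ is a scaled copy of $p^B$. So for every $K>0$, the rule $p^K$ is feasible, satisfies (1), has fair value at least $1/(1+2B/K)$, and obeys $|p^K_S(b)-p^K_S(b')|\le\min\{1,C_1K\theta\}$.

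Feasibility and (1) pass to the average $p$. Since $\mathbb E\xi=2$, Jensen's inequality shows that the fair value of $p$ is at least $1/(1+8C_1B/l)$. With $x=l\theta/2$,
$$|p_S(b)-p_S(b')|\le\int_0^\infty\min\{1,x/\xi\}\,\xi e^{-\xi}\,d\xi=1-e^{-x}\le\tanh x. \tag{12}$$

*Incentives.* Let $b$ consist of the true values on $A$ and the other advertisers' bids. If the owner of $A$ changes this vector to $b'$, its utility is $\langle p(b'),b\rangle-W(b^{-A})$. By (1), this is maximized at $b'=b$. Inequality (1) also shows that payments are nonnegative, and that $W(b)\ge\langle p(b^{-A}),b\rangle\ge W(b^{-A})$. ∎

### A.3 Proofs for Section 4.3

**Proof of Proposition 5.** (a) Let $S_1,\dots,S_m$ be independent. Choose one ad for each membership vector $x\in\{0,1\}^m$, and let $\gamma=\min\{1/(2l),1/(2m)\}$. For $a\in\{0,1\}^m$, let $b^a$ bid $1-\gamma\|x-a\|_1$ on the chosen ad $x$ and zero on all other ads.

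Let $\epsilon_j(a)$ be the probability that, on $b^a$, the mechanism fails to show a chosen ad with $x_j=a_j$. The highest bid is $1$ and $\gamma m\le 1$, so the utility lost is at least $\gamma\sum_j\epsilon_j(a)$.

Suppose $a$ and $a'$ differ only in coordinate $j$, with $a_j=1$. Then $\theta(b^a,b^{a'})\le2\gamma$, and so
$$\epsilon_j(a)+\epsilon_j(a')\ge1-p_{S_j}(b^a)+p_{S_j}(b^{a'})\ge1-l\gamma\ge1/2 .$$
The average loss over $a$ is therefore at least $\gamma m/4$.

(b) Draw $\zeta$ from the exponential distribution with rate $l/4$, and show the first ad with $b_i\ge e^{-\zeta}\max b$. The fair value is at least $\mathbb Ee^{-\zeta}=l/(l+4)$. For fixed $\zeta$, a winner that raises its bid still wins. So the rule is monotone, and Myerson's payments make it truthful for each single ad. For $b\ne0$,
$$p_{[s]}(b)=\Big(\max_{i\le s}b_i\,\big/\,\max_ib_i\Big)^{l/4}.$$
Between $b$ and $b'$ this probability changes by a factor of at most $e^{l\theta/2}$, and hence by at most $1-e^{-l\theta/2}$ additively. ∎

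## B Proofs for Section 5

**Proof of Theorem 6.** Run Mechanism 2 with $O$ as the set of ads and with $b$ equal to the sum of the reported valuations. If every valuation changes by a factor of at most $e^\theta$, so does the sum. Fairness and fair value thus follow from Theorem 4.

Charge each advertiser $W(b^-)-\langle p(b),b^-\rangle$, where $b^-$ is the sum of the other reports. An advertiser with true valuation $v$ whose report leads to the sum $b'$ has utility $\langle p(b'),v+b^-\rangle-W(b^-)$. By (1), reporting $v$ maximizes this.

For the impossibility bound, let all advertisers but one report zero, and apply Theorem 2 with $A=O$. ∎

**Proof of Proposition 7.** First consider a shattered tree whose nodes are single statements. Walk down from the root, keeping for each slot the set of ads consistent with the answers so far about that slot. At each node, choose an answer that lowers the dimension of the relevant set. These sets never become empty, because the tree is shattered. So the depth is at most $nD$.

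Now take a shattered $\mathcal E$-tree of depth $L\ge nD$. Replace each node by a tree of depth $m$ that queries the statements determining its event. Pages follow at least $2^L$ paths in the resulting tree, which has depth $mL$. By the Fact,
$$2^L\le\sum_{i\le nD}\binom{mL}i\le\Big(\frac{emL}{nD}\Big)^{nD},$$
so $L=O(nD\log2m)$. ∎

**The rule that always fills the slot.** For fixed $K$, the vector $\pi(K\ln b)$ is a probability distribution. Its $i$th entry is nondecreasing in $b_i$ because $\Phi$ is convex. So the averaged rule is truthful for each single ad.

By Theorem 3(c), the mass of $\pi(K\ln b)$ on any $S\in\mathcal F$ changes by at most $\min\{1,C_0K\theta\}$. With $K=l/(2C_0\xi)$, fairness follows as in (12).

By Theorem 3(b), $\langle\pi(K\ln b),\ln b\rangle\ge\ln\max b-B/K$. Two applications of Jensen's inequality give a fair value of at least $\mathbb Ee^{-B/K}\ge e^{-4C_0B/l}$. ∎
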